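# Which pure states can be tested in noisy quantum homodyne tomography?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how the difficulty of goodness-of-fit testing from lossy homodyne data depends on the null state, when that state is pure and the alternative is arbitrary. Let $m(t)$ be the probability that two independent draws from its Husimi density $Q$ do not lie in the same connected component of $\{Q>t\}$. For every pure state and every efficiency $\eta\in(0,1)$, the squared minimax separation rate lies between constant multiples of $m(n^{-\beta_1})$ and $m(n^{-\beta_2})$. The constants and exponents do not depend on the state, and the lower bound holds for every measurement made after the loss. This characterizes the pure states that can be tested at a polynomial rate. For $\eta>1/2$, randomly drawn pure states in the usual smoothness classes are testable at the optimal infidelity $n^{-1/2}$, up to logarithms. In the same range of $\eta$, we find the exact order of the sample size for multi-component Schrödinger cats: it is set by the longest edge of a minimum spanning tree. Finally, every pure state is close to one that can be tested with a sample size polynomial in the energy.

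**AMS subject classifications:** Primary 62G10, 62C20; secondary 81V80, 30H20.

**Keywords and phrases:** Goodness-of-fit test, Husimi function, minimax rates, phase retrieval, quantum homodyne tomography, Schrödinger cat state.

A laboratory that prepares a pulse of light needs to check that it obtained the intended state, and the intended state is usually pure. Meziani [14] treated this as a nonparametric goodness-of-fit problem for quantum homodyne tomography (QHT). The rates in [14] are expressed through the decay of the density matrix. For most of the classes considered there, they become slower than every power of the sample size once the detector loses photons. They do not say which states are actually hard to test. We show that among pure states the hard ones are those that fall apart into separate pieces in phase space, as a Schrödinger cat does. Section 1 collects the physical notions we need. Section 2 states the problem and discusses earlier work. Section 3 gives the test and the results, and Section 4 contains the proofs.

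## 1. Physical background

The formulas of Sections 1.1 and 1.2 are standard; see [4] for the phase-space calculus.

### *1.1. Coherent vectors and the Husimi function*

A state is a positive operator of trace one on $\mathcal H=\mathbb L_2(\mathbb R)$. The scalar product is antilinear in its first argument, and $gh^*$ is the operator $y\mapsto\langle h,y\rangle g$. Let $(\psi_k)_{k\ge0}$ be the Fock basis and $\mathbf a\psi_k=\sqrt k\,\psi_{k-1}$ the annihilation operator. Phase space is $\mathbb C$, with the measure $dA=d^2z/\pi$. The notation $\|\cdot\|_p$ means the Schatten norm for operators and the $\mathbb L_p(dA)$ norm for functions.

The displacement operators and the **coherent vectors** are

$$D(z)=\exp(z\mathbf a^*-\bar z\mathbf a),\qquad e_z=D(z)\psi_0=e^{-|z|^2/2}\sum_k\frac{z^k}{\sqrt{k!}}\psi_k .$$

They satisfy

$$\langle e_z,e_w\rangle=e^{-|z-w|^2/2+i\,\mathrm{Im}(\bar zw)},\qquad D(z)e_w=e^{i\,\mathrm{Im}(z\bar w)}e_{z+w}.\tag{1}$$

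A trace-class operator $T$ is determined by its characteristic function $\chi_T(\xi)=\mathrm{Tr}(TD(\xi))$. Conjugating $T$ by $D(z)$ multiplies $\chi_T$ by $e^{\xi\bar z-\bar\xi z}$. For trace-class $S,T$ and a unit vector $g$,

$$\mathrm{Tr}(ST)=\int\chi_S(-\xi)\chi_T(\xi)\,dA(\xi),\qquad \int D(z)gg^*D(z)^*\,dA(z)=\mathbf 1.\tag{2}$$

The **Husimi function** $Q_\rho(z)=\langle e_z,\rho e_z\rangle$ of a state is a probability density for $dA$. It is bounded by one and vanishes at infinity. If $Z$ has this density, then $|Z|^2$ is a mixture of Gamma$(k+1)$ laws with weights $\rho_{k,k}$.

Put $f_g(z)=\langle g,e_z\rangle$. The map $g\mapsto f_g$ is an antilinear isometry of $\mathcal H$ onto the functions in $\mathbb L_2(dA)$ of the form $e^{-|z|^2/2}F(z)$ with $F$ entire. By (1), $|f_g|$ is $\|g\|$-Lipschitz.

### *1.2. Losses*

A detector of efficiency $\eta\in(0,1)$ acts as an ideal detector placed behind a beam splitter. The beam splitter is the isometry $\mathbf V:\mathcal H\to\mathcal H\otimes\mathcal H$ with

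$$\mathbf Ve_z=e_{\sqrt\eta z}\otimes e_{\sqrt{1-\eta}z},\qquad \mathbf V^*(e_x\otimes e_y)=e^{-|\sqrt{1-\eta}x-\sqrt\eta y|^2/2}\,e_{\sqrt\eta x+\sqrt{1-\eta}y}.\tag{3}$$

The state that reaches the ideal detector is $\Lambda(\rho)=\mathrm{Tr}_2(\mathbf V\rho\mathbf V^*)$, and

$$\chi_{\Lambda(\rho)}(\xi)=\chi_\rho(\sqrt\eta\,\xi)\,e^{-(1-\eta)|\xi|^2/2}.$$

### *1.3. Islands, with examples*

Throughout, $\tau=vv^*$ is a pure state. We write $f=f_v$, $Q=|f|^2$ and $d\mu=Q\,dA$. The variables $Z,Z'$ are independent with law $\mu$.

An **island of level $t$** is a connected component of $\{Q>t\}$. Let $b(z,w)$ be the supremum of the levels $t>0$ at which $z$ and $w$ lie on the same island, or $0$ if there is no such level. Islands are open and path connected, so $z$ and $w$ share an island of level $t$ exactly when $b(z,w)>t$. Our results are stated in terms of the nondecreasing function

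$$m_\tau(t)=P\big[b(Z,Z')\le t\big]=1-\sum_{I\text{ island of level }t}\mu(I)^2 .$$

The zeros of $Q$ are isolated, so $m_\tau(t)\to0$ as $t\to0$.

A *coherent* state has one island, of mass $1-t$, so $m_\tau(t)=2t-t^2$ for $t\le1$. The *single photon* state has one annular island for $t<1/e$. For the *Schrödinger cat* $v\propto e_\alpha+e_{-\alpha}$ with $\alpha>0$, we have $Q\le2e^{-\alpha^2}$ on the imaginary axis. Hence $m_\tau(t)\ge1/2$ for all $t\ge2e^{-\alpha^2}$.

## 2. Problem formulation

### *2.1. Statistical model*

We observe $n$ independent copies of $(Y,\Phi)$, where

$$Y=\sqrt\eta\,X+\sqrt{(1-\eta)/2}\;G .$$

The phase $\Phi$ is uniform on $[0,\pi]$. Given $\Phi=\phi$, the variable $X$ is the outcome of measuring $\mathbf X_\phi=(e^{-i\phi}\mathbf a+e^{i\phi}\mathbf a^*)/\sqrt2$ in the state $\rho$. The variable $G$ is an independent standard Gaussian, and $\eta\in(0,1)$ is known. We write $P_\rho$ for the law of the data and put

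$$s=(1-\eta)/\eta,\qquad z_\phi=\sqrt2\,\mathrm{Re}(e^{-i\phi}z).$$

In the coordinates $\xi=ihe^{i\phi}/\sqrt2$, with $h\in\mathbb R$ and $\phi\in[0,\pi]$, we have $dA=|h|\,dh\,d\phi/(2\pi)$ and $\xi\bar z-\bar\xi z=ihz_\phi$. Moreover

$$E_\rho[e^{ihY}\mid\Phi=\phi]=\chi_{\Lambda(\rho)}(\xi),\qquad E_\rho[e^{ihY/\sqrt\eta}\mid\Phi=\phi]=\chi_\rho(\xi)e^{-s|\xi|^2/2}.\tag{4}$$

### *2.2. Statistical tests*

The null hypothesis is $\rho=\tau$. We measure separation by $\|\rho-\tau\|_2$, as in [14], or by the infidelity $\iota(\rho)=1-\langle v,\rho v\rangle$. They are related by $\|\rho-\tau\|_2^2\le2\iota(\rho)$, with equality when $\rho$ is pure.

**Definition 1.** *Fix $\lambda\in(0,1)$. A test $\Omega$ separates $\tau$ from a set $\mathcal S$ of states if*

$$P_\tau[\Omega=1]+\sup_{\rho\in\mathcal S}P_\rho[\Omega=0]\le\lambda .$$

*Let $\varphi_n(\tau)$ be the infimum of the $x>0$ such that some test based on $n$ observations separates $\tau$ from $\{\|\rho-\tau\|_2\ge x\}$. Define $\varepsilon_n(\tau)$ in the same way with $\{\iota(\rho)\ge x\}$. Let $n^*(\tau,\varepsilon)$ be the least $n$ for which $\tau$ can be separated from $\{\iota(\rho)\ge\varepsilon\}$.*

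Thus $\varphi_n^2\le2\varepsilon_n$. The alternative may be mixed and is subject to no smoothness or energy condition.

### *2.3. Outline of results*

Estimation in noisy QHT is studied in [2, 3, 13]. The testing problem is treated in [14] for states in the class

$$\mathcal R(B,r,L)=\{\rho:\ |\rho_{j,k}|\le Le^{-B(j+k)^{r/2}}\},\qquad 0<r\le2 .$$

The squared rate stated there for an ideal detector is $n^{-1/2}$, up to logarithms. For $1/2<\eta<1$ it is a slower power of $n$ when $r=2$, and it is $\exp(-(c+o(1))(\log n)^{r/2})$ when $r<2$. No lower bound is given.

In quantum information the same task is called certification. Fidelity witnesses are known for Gaussian and linear-optical states [1] and for states of bounded Fock support [5, 16]. The homodyne estimator of [16] requires $\eta>1/2$. Polynomials in $\mathbf a$ that annihilate a cat state are used in [19, 20], and we borrow this device in Proposition 4. The damping of a cat's fringes by loss is classical [18]. State-dependent bounds for fidelity estimation with a different, binary measurement appear in [7]. We know of no earlier two-sided bound for an arbitrary pure state in the presence of loss.

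The idea that connectivity matters comes from Gabor phase retrieval, where $Q$ is called the spectrogram. Grohs and Rathmair [9] bound the stability constant among pure states by an inverse Cheeger constant. Führ and Getter [8] give upper and lower bounds through a kernel Cheeger constant. Closest to our upper bound is the work of Jaming and Rathmair [12]. They recover $f(z)\overline{f(w)}$ for nearby points and complete the matrix by positivity, following Demanet and Jugnon [6]. Proposition 1 below is a version of this mechanism, and a related principle for qubits is found in [11]. The integration by parts on superlevel sets in Proposition 2 is inspired by Nicola and Tilli [15].

Our main result, Theorem 1, determines the testing rate of every pure state up to replacing $n$ by a power of $n$. Theorem 2 shows that in the classes $\mathcal R(B,r,L)$ the subpolynomial rate does occur, while random pure states have the rate that [14] obtains only without noise, up to logarithms. Theorem 3 gives the exact order of $n^*$ for cats. Theorem 4 shows that their exponential cost disappears under a small perturbation.

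## 3. Testing procedure and results

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\eta$ and $\lambda$.

### *3.1. Smoothed Wigner functions*

For $\sigma>0$ put

$$W_T^\sigma(z)=\int\chi_T(\xi)\,e^{-\sigma|\xi|^2/2}e^{\bar\xi z-\xi\bar z}\,dA(\xi).$$

Then $W^1_\rho=Q_\rho$. Increasing $\sigma$ amounts to convolving with a Gaussian probability density.

**Lemma 1.** *Let $p\in\{1,\infty\}$. Every state satisfies $\|W_\rho^\sigma\|_p\le\max(1,1/\sigma)$. For all $\sigma,\sigma'>0$ there are $C,\theta>0$, depending only on $\sigma$ and $\sigma'$, such that $\|W^\sigma_T\|_p\le C\|W_T^{\sigma'}\|_p^\theta$ whenever $T$ is a difference of two states.*

Let $\mathcal C$ be the family of sets $\{(y,\phi):y\le x_0+x_1\cos\phi+x_2\sin\phi\}$ with $x\in\mathbb R^3$. Define

$$\kappa(\rho)=\sup_{S\in\mathcal C}|P_\rho(S)-P_\tau(S)|,\qquad \delta(\rho)=\sup_{|z-w|\le3}|\langle e_z,(\rho-\tau)e_w\rangle| .$$

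**Lemma 2.** *There are $\theta,\theta'>0$, depending only on $\eta$, such that every state $\rho$ satisfies:*

1. *$\delta(\rho)\le C\kappa(\rho)^\theta$, with $\theta=1$ when $\eta>1/2$;*
2. *$\|\Lambda(\rho)-\Lambda(\tau)\|_1\le C\|Q_\rho-Q\|_1^{\theta'}$.*

### *3.2. Testing procedure*

Let $P_n$ be the empirical law of the sample. The sets in $\mathcal C$ are subgraphs of the functions in a three-dimensional vector space, so $\mathcal C$ is a Vapnik–Chervonenkis class. Hence $E\sup_{\mathcal C}|P_n-P|\le C_0/\sqrt n$ for every sampling law $P$, with an absolute constant $C_0$ [17, Sections 2.6 and 2.14]. We use the Kolmogorov–Smirnov test

$$\Omega_n=\mathbb 1\Big\{\sup_{S\in\mathcal C}|P_n(S)-P_\tau(S)|>\frac{2C_0}{\lambda\sqrt n}\Big\},$$

which needs no bandwidth. By Markov's inequality it separates $\tau$ from $\{\kappa>4C_0/(\lambda\sqrt n)\}$. By Lemma 2, for a suitable $C_1$,

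$$\Omega_n\text{ separates }\tau\text{ from }\{\rho:\ \delta(\rho)>C_1n^{-\theta/2}\}.\tag{5}$$

### *3.3. Properties of the islands*

Let $N(t)$ be the number of closed unit squares of the integer grid that meet $\{Q>t\}$.

**Lemma 3.** *Let $0<t\le1$.*

1. *$N(t)\le C/t$ and $m_\tau(t)\ge t^2/256$.*
2. *If $j-1\le|z|^2<j$, some path joins $z$ to the circle $\{|w|^2=j\}$ with $Q\ge Q(z)/11$ along it.*

The next two propositions give the two halves of Theorem 1.

**Proposition 1.** *For every state $\rho$ and every $t>0$, with $\delta=\delta(\rho)$ and $b=b(Z,Z')$,*

$$\iota(\rho)\le2m_\tau(t)+N(t)\,\delta+8N(t)^2\,E\Big[\frac\delta b\,\mathbb 1\{b>t\}\Big].$$

**Proposition 2.** *For every $t\in(0,1]$ there is a pure state $\rho$ with $\|Q_\rho-Q\|_1\le Ct^{1/4}$ and $\iota(\rho)\ge c\,m_\tau(t)$. The constants are absolute.*

We shall examine two families of states. For the first, let $(a_k)$ be positive, nonincreasing and square summable. Let $U_0,U_1,\dots$ be independent and uniform on the unit disc, and set

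$$v\propto\sum_ka_kU_k\psi_k .\tag{6}$$

If $a_k=e^{-Bk^{r/2}}$ with $0<r\le2$, this state belongs to $\mathcal R(B,r,L)$ for some $L$.

**Proposition 3.** *For the state (6), there is almost surely a random $c>0$ such that $b(z,0)\ge c\,Q(z)(1+|z|^2)^{-13}$ for all $z$.*

For the second family, fix $J\ge2$ distinct points $\alpha_j\in\mathbb C$ and nonzero numbers $c_j$ with $\sum|c_j|^2=1$. The **cat of size $R$** is the pure state $\tau_R$ with

$$v\propto\sum_{j=1}^Jc_je_{z_j},\qquad z_j=R\alpha_j .$$

For this family, constants may also depend on the $\alpha_j$ and $c_j$. Let $\Pi$ be the orthogonal projection on the span of the $e_{z_j}$, and let $\Pi^\perp=\mathbf 1-\Pi$.

**Proposition 4.** *For $\tau=\tau_R$ with $R$ large enough, every state satisfies $\mathrm{Tr}(\rho\,\Pi^\perp)\le R^C\delta(\rho)+e^{-cR^4}$.*

### *3.4. Main results*

**Theorem 1.** *Let $\eta\in(0,1)$. There are positive constants $c,C,\beta_1,\beta_2$, depending only on $\eta$ and $\lambda$, such that for every pure state $\tau$ and every $n\ge2$,*

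$$c\,m_\tau(n^{-\beta_1})\le\varphi_n^2(\tau)\le2\varepsilon_n(\tau)\le C\,m_\tau(n^{-\beta_2}).$$

*The test $\Omega_n$ achieves the upper bound. The lower bound remains valid if tests may use an arbitrary joint measurement of $\Lambda(\rho)^{\otimes n}$.*

Since $m_\tau$ is monotone, we obtain the following characterization.

**Corollary 1.** *A pure state has $\varphi_n(\tau)=O(n^{-\beta})$ for some $\beta>0$ if and only if $m_\tau(t)=O(t^{\beta'})$ for some $\beta'>0$.*

The criterion does not involve $\eta$, so the threshold $\eta=1/2$ for pattern functions plays no part in it. If any detector with some loss tests $\tau$ at a polynomial rate, then QHT does so at every efficiency. The loss is essential here, since without it one could measure the projector $\tau$ itself.

**Theorem 2.** *The following statements hold for large $n$, with constants that may depend on the state.*

1. *Let $\eta\in(1/2,1)$ and $a_k=e^{-Bk^{r/2}}$, with $B>0$ and $0<r\le2$. Almost surely, the state (6) satisfies*
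$$c\,n^{-1/2}\le\varepsilon_n(\tau)\le C\,n^{-1/2}(\log n)^{32/r}.$$
*The lower bound holds for every pure state and every $\eta\in(0,1)$.*
2. *Let $\eta\in(0,1)$ and $a_k=(k+1)^{-q}$ with $q>1/2$. Almost surely, the state (6) is testable at a polynomial rate.*
3. *Let $\eta\in(0,1)$ and let $(a_k)$ be any sequence allowed in (6). The lacunary state $v\propto\sum_ja_{9^j}\psi_{9^j}$ satisfies $\varphi_n^2(\tau)\ge c\,a^2_{\lceil C\log n\rceil}$.*

For $q\le1$, the states in part 2 have infinite mean photon number. Part 3 gives states in $\mathcal R(B,r,L)$ with $\varphi_n^2\ge\exp(-C(\log n)^{r/2})$. So a slowly decaying density matrix can be far easier to test than a rapidly decaying one.

**Theorem 3.** *Let $\eta\in(1/2,1)$ and fix $0<\varepsilon<\min_j|c_j|^2$. Let $d$ be the length of the longest edge of a Euclidean minimum spanning tree of $\{\alpha_1,\dots,\alpha_J\}$. For $R$ large enough,*

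$$c\,R\,e^{(1-\eta)d^2R^2}\le n^*(\tau_R,\varepsilon)\le C\,R\,e^{(1-\eta)d^2R^2},$$

*where $C$ may also depend on $\varepsilon$.*

For the cat-$q_0$ state of [14], the order is $q_0\,e^{2(1-\eta)q_0^2}$. For $J$ components equally spaced on a circle of radius $R$, the exponent is $4(1-\eta)R^2\sin^2(\pi/J)$. Adding components therefore makes such a cat easier to test.

**Theorem 4.** *Let $\eta\in(0,1)$, $E\ge1$ and $0<\varepsilon\le1/2$. For every pure state $\tau$ with $\sum_kk\,\tau_{k,k}\le E$, there is a pure state $\tau'$ such that*

$$\mathrm{Tr}(\tau\tau')\ge1-\varepsilon\qquad\text{and}\qquad n^*(\tau',\varepsilon)\le(E/\varepsilon)^C .$$

The test for $\tau'$ rejects every state whose infidelity to $\tau$ is at least $4\varepsilon$. This follows from $\sqrt{\iota(\rho)}=\|(\mathbf 1-\tau)\rho^{1/2}\|_2$ and $\|\tau-\tau'\|_\infty\le\sqrt\varepsilon$. So a source of suitably imperfect cats can demonstrate high fidelity to the ideal cat with polynomially many pulses. By Theorem 3, a source of perfect cats needs exponentially many.

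We do not determine the exact power of $n$ for a general pure state, since the exponents in Theorem 1 do not match. Mixed null states are not covered.

## 4. Proofs

### *4.1. Proofs of the Theorems*

***Proof of Theorem 1.*** By (5), it suffices for the upper bound to control $\iota(\rho)$ when $\delta(\rho)\le C_1n^{-\theta/2}$. For such $\rho$ and $t\le1$, Proposition 1 and Lemma 3 give

$$\iota(\rho)\le2m_\tau(t)+Cn^{-\theta/2}t^{-3}.$$

Take $t=n^{-\theta/10}$. The last term is then $Ct^2$, which is at most $Cm_\tau(t)$ by Lemma 3.

For the lower bound, take the state $\rho$ of Proposition 2 with $t=n^{-\beta_1}$. By Lemma 2,

$$\|\Lambda(\rho)^{\otimes n}-\Lambda(\tau)^{\otimes n}\|_1\le Cn^{1-\beta_1\theta'/4}.$$

If $\beta_1$ is large, this is less than $2(1-\lambda)$ for all $n\ge2$. The two error probabilities of any measurement then add up to more than $\lambda$. Since $\rho$ is pure, $\varphi_n^2\ge2\iota(\rho)\ge c\,m_\tau(t)$. □

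***Proof of Theorem 2.*** *Upper bounds in parts 1 and 2.* We have $b(z,w)\ge\min(b(z,0),b(w,0))$. For $x\ge1$, Proposition 3 therefore gives

$$m_\tau(t)\le E\min\Big(1,\frac tb\Big)\le2\int\min\big(Q,\,Ct(1+|z|^2)^{13}\big)dA\le2\mu\{|z|^2>x\}+Ctx^{14}.\tag{7}$$

In part 2, the Gamma mixture representation gives $\mu\{|z|^2>x\}\le Cx^{-c}$. Take $x=t^{-1/15}$ and apply Corollary 1.

In part 1, split the series defining $f(z)$ at $k=|z|^2/2$. The Cauchy–Schwarz inequality and the Poisson lower tail bound give $Q(z)\le Ce^{-c|z|^r}$. For $t=C_1n^{-1/2}$ it follows that $N(t)\le C(\log n)^{2/r}$. If $\delta(\rho)\le t$, Proposition 1 and the bound $b\le1$ yield

$$\iota(\rho)\le C(\log n)^{4/r}E\min(1,t/b).$$

Now use (7) with $x=C(\log n)^{2/r}$, and (5) with $\theta=1$.

*Lower bound in part 1.* By (2), $|\chi_\tau|^2$ is a probability density for $dA$. It is bounded by one, so

$$\int_{|\xi|^2\ge1/2}|\chi_\tau|^2\,dA\ge\tfrac12 .\tag{8}$$

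Let $\rho$ be the Gaussian mixture of displacements of $\tau$ with $\chi_\rho=\chi_\tau e^{-x|\xi|^2}$. By (2) and (8), $\iota(\rho)\ge(1-e^{-x/2})/2$. By (4), replacing $\tau$ with $\rho$ only changes the variance of the noise in $Y/\sqrt\eta$, from $s/2$ to $s/2+x$. The Kullback divergence per observation is therefore at most $Cx^2$. Take $x=c/\sqrt n$ and apply Pinsker's inequality.

*Part 3.* By Cauchy–Schwarz, $Q(z)$ is at most the probability that a Poisson variable of mean $|z|^2$ is a power of $9$. Hence $Q\le2e^{-c9^j}$ on the circle $|z|^2=3\cdot9^j$. For large $j$, the inside of this circle has mass at least $1/2$. By the Gamma mixture representation, the outside has mass at least $c\,a^2_{9^{j+1}}$. Thus $m_\tau(t)\ge c\,a^2_{9^{j+1}}$ whenever $t\ge2e^{-c9^j}$. Choose the least such $j$ for $t=n^{-\beta_1}$ and apply Theorem 1. □

***Proof of Theorem 3.*** Put

$$d_{kl}=|\alpha_k-\alpha_l|,\qquad \nu_{kl}=e^{-(1-\eta)R^2d_{kl}^2/2},\qquad \nu=e^{-(1-\eta)R^2d^2/2}.$$

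We use the cut property of minimum spanning trees: deleting an edge $\{i,j\}$ leaves two groups of points at distance $d_{ij}$ from each other. In particular, every walk from $i$ to $j$ has a step of length at least $d_{ij}$.

*Lower bound.* Delete the longest edge and let $S$ be one of the two groups. Let $\rho$ be the normalized pure state obtained by changing the sign of $c_k$ for $k\in S$. With $p=\sum_{k\in S}|c_k|^2$, we have $\iota(\rho)\to4p(1-p)>\varepsilon$ as $R\to\infty$.

Let $g_k(\cdot\mid\phi)$ be the Gaussian density with mean $\sqrt\eta\,(z_k)_\phi$ and variance $1/2$. By (3), the operator $e_{z_k}e_{z_l}^*$ contributes a term of modulus $\nu_{kl}\sqrt{g_kg_l}$ to the conditional density of $Y$. For large $R$, the density under $\tau_R$ is therefore at least $c\sum_kg_k$. The densities under $\rho$ and $\tau_R$ differ by at most

$$C\nu\sum_{k\in S,\,l\notin S}\sqrt{g_kg_l}+Ce^{-R^2d^2/2}\sum_kg_k ,$$

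where the second term accounts for the two normalizations. We have $g_kg_l/(g_k+g_l)\le\sqrt{g_kg_l}$ and, for $k\ne l$,

$$\int_0^\pi\!\!\int\sqrt{g_kg_l}\,dy\,d\phi=\int_0^\pi e^{-\eta(z_k-z_l)_\phi^2/4}\,d\phi\le C/R .$$

So the chi-square divergence per observation is at most $C\nu^2/R$. No test separates the two states when $n\le cR\nu^{-2}$.

*Upper bound, step 1: the test.* Take $n=\lceil KR\nu^{-2}\rceil$, with $K\ge1$ to be fixed. The constants below do not depend on $K$. For each edge $\{i,j\}$ of the tree, put

$$B_{ij}(T)=\langle e_{\sqrt\eta z_i},\Lambda(T)e_{\sqrt\eta z_j}\rangle .$$

By (2) and (4), $B_{ij}(\rho)=E_\rho F_{ij}(Y,\Phi)$ for the pattern function

$$F_{ij}(y,\phi)=\frac12\int|h|\,\langle e_{\sqrt\eta z_i},D(-ihe^{i\phi}/\sqrt2)\,e_{\sqrt\eta z_j}\rangle\,e^{ihy}\,dh .$$

By (1), $|F_{ij}(y,\phi)|\le CR\,e^{-\eta(z_i-z_j)_\phi^2/4}$. Hence $E_\rho|F_{ij}|^2\le CR$ for every $\rho$.

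Our test rejects if $\Omega_n$, built with $\lambda/2$ in place of $\lambda$, rejects. It also rejects if the empirical mean of some $F_{ij}$ differs from $B_{ij}(\tau_R)$ by more than a large constant times $\sqrt{R/n}$. By (5) and Chebyshev's inequality, it separates $\tau_R$ from all states except those that satisfy

$$\delta(\rho)\le C\nu\qquad\text{and}\qquad|B_{ij}(\rho-\tau_R)|\le C\nu/\sqrt K\ \text{ for every edge}.\tag{9}$$

It remains to show that (9) forces $\iota(\rho)<\varepsilon$. All $o(\cdot)$ terms below are uniform over such $\rho$ as $R\to\infty$. By Proposition 4, $\ell:=\mathrm{Tr}(\rho\Pi^\perp)\le R^C\nu$.

*Step 2: each statistic isolates one matrix entry.* Let $(\tilde e_k)$ be the basis of $\Pi\mathcal H$ dual to $(e_{z_k})$, so that $\tilde e_k=e_{z_k}+o(1)$. Then

$$\rho=\sum_{k,l}r_{kl}\,e_{z_k}e_{z_l}^*+\sum_k\big(e_{z_k}w_k^*+w_ke_{z_k}^*\big)+\Pi^\perp\rho\,\Pi^\perp .$$

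Here $r_{kl}=\langle\tilde e_k,\rho\tilde e_l\rangle$ is bounded, and $w_k=\Pi^\perp\rho\tilde e_k$ has norm at most $C\sqrt\ell$. Fix an edge $\{i,j\}$, and note that $\nu\le\nu_{ij}$. By (3),

$$|B_{ij}(e_xe_y^*)|=\exp\Big(-\tfrac12\big[\eta|z_i-x|^2+(1-\eta)|x-y|^2+\eta|y-z_j|^2\big]\Big).\tag{10}$$

We treat the three parts of $\rho$ in turn.

- For $(x,y)=(z_i,z_j)$, the value of (10) is $\nu_{ij}$. For any other pair $(z_k,z_l)$ it is $o(\nu_{ij})$. Indeed, the walk $i,k,l,j$ has a step of length at least $d_{ij}$. If that step is the first or the last, use $\eta>1-\eta$. If it is the middle one, use $d_{ik}+d_{lj}>0$.

- By (3) and the inequality $\max(d_{ik},d_{kj})\ge d_{ij}$,
$$|B_{ij}(e_{z_k}w_k^*)|\le\|w_k\|\,e^{-R^2[\eta d_{ik}^2+\eta(1-\eta)d_{kj}^2]/2}\le R^C\nu_{ij}^{1/2+\eta}.$$
This is $o(\nu_{ij})$ because $\eta>1/2$. The terms $w_ke_{z_k}^*$ are symmetric.

- Write $B_{ij}(T)=\mathrm{Tr}(T\mathbf B)$ with $\mathbf B$ bounded. By (2), $\|\mathbf B\|_2^2$ is the integral of the square of (10) over $x$ and $y$. The bracket in (10) has a fixed positive definite quadratic part, and its minimum is at least $cR^2$. So $\|\mathbf B\|_2\le Ce^{-cR^2}$, and $|B_{ij}(\Pi^\perp\rho\Pi^\perp)|\le C\ell e^{-cR^2}=o(\nu_{ij})$.

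The same expansion applies to $\tau_R$, whose entries are $c_k\bar c_l+o(1)$. Subtracting and using (9), we get

$$|r_{ij}-c_i\bar c_j|\le C/\sqrt K+o(1)\qquad\text{on every edge}.$$

*Step 3: propagation along the tree.* Since $\delta(\rho)=o(1)$, we have $r_{kk}=Q_\rho(z_k)+o(1)=|c_k|^2+o(1)$. The vectors $x_k=\rho^{1/2}\tilde e_k/\bar c_k$ satisfy $\langle x_k,x_l\rangle=r_{kl}/(c_k\bar c_l)$. So they have norm $1+o(1)$, and $\|x_i-x_j\|\le CK^{-1/4}+o(1)$ on every edge. The tree is connected, so the same bound holds for every pair.

Finally, $\rho^{1/2}v=\sum_k|c_k|^2x_k+o(1)$. Hence $\iota(\rho)=1-\|\rho^{1/2}v\|^2\le CK^{-1/4}+o(1)$. This is less than $\varepsilon$ when $K$ and then $R$ are large. □

***Proof of Theorem 4.*** Let $\Gamma_j$ be the union of the circle $\{|z|^2=j\}$ and the segment $[\sqrt{j-1},\sqrt j]$. Fix $0<h\le1/4$ and put $M=\lceil E/h\rceil$. The set $\Gamma=\Gamma_1\cup\dots\cup\Gamma_M$ is connected and has length at most $CM^{3/2}$. With $U_k$ as in (6), set

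$$g=v+\sqrt{\frac h{M+1}}\,\sum_{k\le M}U_k\psi_k ,\qquad\text{so that }\|g-v\|\le\sqrt h\le\tfrac12 .$$

For $|z|^2\le M$ and $k=\lfloor|z|^2\rfloor$, Stirling's formula gives $|\langle\psi_k,e_z\rangle|^2\ge cM^{-1/2}$. Conditioning on all variables except $U_k$, and using $h\ge1/M$, we get $P[|f_g(z)|\le4x]\le Cx^2M^{5/2}$.

Take an $x$-net of $\Gamma$ with at most $CM^{3/2}/x$ points. For $x=cM^{-4}$, the union bound provides a realization with $|f_g|>4x$ on the net, hence $|f_g|>2x$ on $\Gamma$. Let $\tau'$ be the corresponding normalized state. Then $\mathrm{Tr}(\tau\tau')\ge1-h$ and $Q_{\tau'}>x^2$ on $\Gamma$.

By Lemma 3, the island of level $x^2$ that contains $\Gamma$ contains every $z$ with $|z|^2<M$ and $Q_{\tau'}(z)>11x^2$. Since $\int|z|^2d\mu\le E+1$, the set $\{|z|^2\ge M\}$ has mass at most $2h$ for $\tau$, and so at most $Ch$ for $\tau'$. Therefore

$$m_{\tau'}(x^2)\le Ch+22x^2M\le Ch .$$

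Theorem 1 gives $\varepsilon_n(\tau')\le Ch$ as soon as $n^{-\beta_2}\le x^2$. Take $h=c\varepsilon$ with $c$ small. □

### *4.2. Proofs of the Propositions*

**Proof of Proposition 1.** Away from the zeros of $f$, define $u(z)=\rho^{1/2}e_z/f(z)$. Then $\|u\|^2Q=Q_\rho$. By (2), $E\|u(Z)\|^2=1$ and $Eu(Z)=\rho^{1/2}v$. So the infidelity is a variance:

$$\iota(\rho)=\tfrac12E\|u(Z)-u(Z')\|^2.\tag{11}$$

The vector $y=e_z/f(z)-e_w/f(w)$ is orthogonal to $v$. If $|z-w|\le3$ and $Q(z),Q(w)>t'$, it follows that

$$\|u(z)-u(w)\|^2=\langle y,(\rho-\tau)y\rangle\le4\delta/t' .$$

Let $z,w$ lie on one island of level $t'\ge t$. The grid squares that meet this island form a connected family, two squares being adjacent when they touch. Follow a simple path of such squares and choose a point of the island in each. This joins $z$ to $w$ in at most $2N(t)$ steps, each of length at most $2\sqrt2$. Letting $t'$ increase to $b(z,w)$, we obtain

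$$\|u(z)-u(w)\|^2\le16N(t)^2\,\delta/b(z,w)\qquad\text{whenever }b(z,w)>t .$$

This bounds the contribution of $\{b>t\}$ to (11). The contribution of $\{b\le t\}$ is at most

$$2E\big[\|u(Z)\|^2\mathbb 1\{b\le t\}\big]=2\Big(1-\iint_{b>t}Q_\rho(z)Q(w)\,dA\,dA\Big)\le2m_\tau(t)+2\delta\int_{Q>t}dA ,$$

where we used $Q_\rho\ge Q-\delta$. The last integral is at most $N(t)/\pi$. □

**Proof of Proposition 2.** *Step 1: twisting the phase.* For a real Lipschitz function $\omega$ on $\mathbb C$, put

$$\mathcal E(\omega)=\int|\nabla\omega|^2d\mu,\qquad\mathcal V(\omega)=E\big[1-\cos(\omega(Z)-\omega(Z'))\big].$$

Note that $\mathcal V(\omega)$ is the squared distance from $e^{i\omega}f$ to the line $\mathbb Cf$.

We use Hörmander's estimate [10] for the Gaussian weight: in $\mathbb L_2(e^{-|z|^2}dA)$, the distance from a function $\Psi$ to the entire functions is at most the norm of $\bar\partial\Psi$. Apply it to $\Psi=e^{i\omega}e^{|z|^2/2}f$. It gives a vector $g$ with $\|f_g-e^{i\omega}f\|_2\le\sqrt{\mathcal E}/2$. After normalization we have a unit vector $g$ with $\|f_g-e^{i\omega}f\|_2\le\sqrt{\mathcal E}$. For $\rho=gg^*$, the Cauchy–Schwarz and triangle inequalities give

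$$\|Q_\rho-Q\|_1\le2\sqrt{\mathcal E(\omega)},\qquad\iota(\rho)\ge\tfrac12\mathcal V(\omega)-\mathcal E(\omega).\tag{12}$$

*Step 2: choice of $\omega$.* Write $m=m_\tau(t)$ and $R=t^{-1/4}$. We construct $\omega$ with

$$\mathcal E(\omega)\le17\sqrt t,\qquad\mathcal V(\omega)\ge cm-C\sqrt t.\tag{13}$$

Suppose first that $P[|Z-Z'|>R]\ge m/4$. Take $\omega(z)=\mathrm{Re}(\bar\zeta z)/R$ with $|\zeta|=1$, so that $\mathcal E=\sqrt t$. The average of $\mathcal V$ over $\zeta$ is $E[1-J_0(|Z-Z'|/R)]$, where $J_0$ is the Bessel function. Since $1-J_0(x)\ge c\min(1,x^2)$, some $\zeta$ gives (13).

Otherwise, some closed disc $\mathcal D$ of radius $R$ has $\mu(\mathcal D)\ge1-m/4$. Let $\vartheta$ be a $(1/R)$-Lipschitz function with values in $[0,1]$, equal to $1$ on $\mathcal D$ and to $0$ outside the concentric disc of radius $2R$. Select each island of level $t$ independently with probability $1/2$, and let $\mathcal I$ be the union of the selected islands. Put

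$$\gamma=(1-t/Q)\,\mathbb 1_{\mathcal I},\qquad\omega=\vartheta\gamma .$$

Since $Q=t$ on $\partial\mathcal I$, the function $\gamma$ is Lipschitz. It satisfies $Q\nabla\gamma=t\,\mathbb 1_{\mathcal I}\nabla\log Q$ almost everywhere.

The function $\vartheta^2\gamma$ has compact support in $\{Q>0\}$, where $\log Q$ is smooth and has Laplacian $-4$. An integration by parts gives

$$\int\nabla(\vartheta^2\gamma)\cdot\nabla\gamma\,d\mu=t\int\nabla(\vartheta^2\gamma)\cdot\nabla\log Q\,dA=4t\int\vartheta^2\gamma\,dA\le16tR^2 .$$

Together with the identity $|\nabla\omega|^2=\nabla(\vartheta^2\gamma)\cdot\nabla\gamma+\gamma^2|\nabla\vartheta|^2$, this gives $\mathcal E\le16tR^2+R^{-2}=17\sqrt t$ for every selection.

Next, $\mu(\mathcal D\cap\{Q\le2t\})\le2tR^2=2\sqrt t$. So with probability at least $m/2-4\sqrt t$, the points $Z,Z'$ lie in $\mathcal D\cap\{Q>2t\}$ and on different islands. In that event exactly one of the two islands is selected with probability $1/2$, and then $1/2\le|\omega(Z)-\omega(Z')|\le1$. Hence some selection satisfies (13).

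*Step 3: removing the error term.* By (12) and (13), there is a pure state $\rho_1$ with $\|Q_{\rho_1}-Q\|_1\le Ct^{1/4}$ and $\iota(\rho_1)\ge cm-C\sqrt t$.

Consider also $\rho_2=D(\zeta)\tau D(\zeta)^*$ with $|\zeta|=t^{1/4}$. Its Husimi function is $Q(\cdot-\zeta)$. Since $Q$ is a Gaussian convolution of $W_\tau^{1/2}$, Lemma 1 gives $\|Q_{\rho_2}-Q\|_1\le Ct^{1/4}$. By (2) and (8), the average of $\iota(\rho_2)$ over the argument of $\zeta$ is

$$\int|\chi_\tau|^2\big(1-J_0(2|\zeta||\xi|)\big)dA\ge c\sqrt t .$$

For a suitable $\zeta$, the larger of $\iota(\rho_1)$ and $\iota(\rho_2)$ is therefore at least a constant times $m$. □

**Proof of Proposition 3.** Up to normalization, $Q=|F|^2e^{-|z|^2}$ with $F(z)=\sum_ka_k\bar U_kz^k/\sqrt{k!}$. Put $S(x)^2=\sum_ka_k^2x^k/k!$. The function $e^{-x}S(x)^2$ is the Poisson average of a nonincreasing sequence, so it is nonincreasing.

Let $j\ge1$ and $|z|^2\le j$. The terms $a_k|z|^k/\sqrt{k!}$ are at most $S(j)$, and from $k=4j$ on each is at most half the preceding one. Hence

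$$|F(z)|+|F'(z)|\le Cj^{3/2}S(j).\tag{14}$$

If moreover $|z|^2\ge j-1$, the square of the largest term is at least $cS(|z|^2)^2/j\ge cS(j)^2/j$. Conditioning on all the other coefficients gives $P[|F(z)|\le2xS(j)]\le Cjx^2$.

Let $\Gamma_j$ be as in the proof of Theorem 4, and let $0<x\le1$. By (14) and a union bound over a net of $Cj^2/x$ points,

$$P\Big[\min_{\Gamma_j}|F|\le xS(j)\Big]\le Cj^3x .$$

Take $x=yj^{-5}$, sum over $j$, and let $y\to0$. Almost surely there is then a $y>0$ such that $|F|\ge yj^{-5}S(j)$ on $\Gamma_j$ for every $j$.

Now let $j-1\le|z|^2<j$. The connected set $\Gamma_1\cup\dots\cup\Gamma_j$ contains $0$. By monotonicity and (14), every $w$ in this set satisfies

$$|F(w)|^2e^{-|w|^2}\ge y^2j^{-10}e^{-j}S(j)^2\ge c\,y^2j^{-13}|F(z)|^2e^{-|z|^2}.$$

By Lemma 3, a path on which $Q\ge Q(z)/11$ joins $z$ to this set. Since $j\le1+|z|^2$, the claim follows. □

**Proof of Proposition 4.** Put $\mathbf A=\prod_j(\mathbf a-z_j)$. This is a differential operator of order $J$ with constant leading coefficient, and it annihilates each $e_{z_j}$. So its kernel is $\Pi\mathcal H$.

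Each factor $\mathbf a-z$ has the right inverse $D(z)\mathbf a^*(\mathbf a^*\mathbf a+1)^{-1}D(z)^*$, which has norm one and preserves the Schwartz space. Hence $\mathbf A$ has a right inverse $\mathbf R$ on that space, of norm at most one. For a Schwartz function $g$, the vector $g-\mathbf R\mathbf Ag$ lies in the kernel, so

$$\|\Pi^\perp g\|\le\|\mathbf Ag\|.\tag{15}$$

Let $M=\lceil R^4\rceil$ and let $\mathbf P$ be the projection on the span of $\psi_0,\dots,\psi_M$. Put $q=\mathrm{Tr}\,\rho(\mathbf 1-\mathbf P)$ and $\delta=\delta(\rho)$. By the Gamma mixture representation,

$$q\le2\int_{|z|^2>M/2}Q_\rho\,dA\le2\mu\{|z|^2>M/2\}+M\delta\le e^{-cR^4}+M\delta .$$

Let $|z|^2\le2M+2$ and $y_z=\mathbf A^*e_z$. This vector is orthogonal to $v$. It is a combination of $D(z)\psi_0,\dots,D(z)\psi_J$ with coefficients at most $R^C$. Moreover

$$\psi_k=\frac{\sqrt{e\,k!}}{2\pi}\int_0^{2\pi}e^{-ikx}\,e_{\exp(ix)}\,dx .$$

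So $y_z$ is an integral of coherent vectors over the unit circle around $z$, against a measure of total variation at most $R^C$. It follows that $\|\rho^{1/2}y_z\|^2=\langle y_z,(\rho-\tau)y_z\rangle\le R^C\delta$, and then

$$\|\rho^{1/2}\mathbf Py_z\|^2\le2\|\rho^{1/2}y_z\|^2+2q\|y_z\|^2\le R^C(\delta+q).$$

The operator $\mathbf S=\mathbf A\mathbf P\rho^{1/2}$ has range in $\mathbf P\mathcal H$, and $\mathbf S^*e_z=\rho^{1/2}\mathbf Py_z$. Apply the Gamma mixture representation to $\mathbf S\mathbf S^*$, together with Markov's inequality:

$$\|\mathbf S\|_2^2\le2\int_{|z|^2\le2M+2}\|\mathbf S^*e_z\|^2dA\le R^C(\delta+q).$$

By (15), $\|\Pi^\perp\rho^{1/2}\|_2\le\|\mathbf S\|_2+\sqrt q$. Squaring gives the result. □

### *4.3. Proofs of the Lemmas*

**Proof of Lemma 1.** The operator

$$\Theta_\sigma=\frac2{1+\sigma}\sum_k\Big(\frac{\sigma-1}{\sigma+1}\Big)^k\psi_k\psi_k^*$$

has trace norm $\max(1,1/\sigma)$. By the generating function of the Laguerre polynomials, its characteristic function is $e^{-\sigma|\xi|^2/2}$ (see [4]). So (2) gives $W^\sigma_\rho(z)=\mathrm{Tr}(\rho D(z)\Theta_\sigma D(z)^*)$. The first claim follows directly for $p=\infty$, and from the second identity in (2) for $p=1$.

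The second claim holds with $C=\theta=1$ if $\sigma\ge\sigma'$. Otherwise, let $x\ge1$. Choose a smooth cutoff $\vartheta$ equal to $1$ on $\{|\xi|\le x\}$ and to $0$ on $\{|\xi|\ge x+1\}$, with derivatives bounded independently of $x$. Write

$$e^{-\sigma|\xi|^2/2}=\big[\vartheta e^{(\sigma'-\sigma)|\xi|^2/2}\big]e^{-\sigma'|\xi|^2/2}+\big[(1-\vartheta)e^{-\sigma|\xi|^2/4}\big]e^{-\sigma|\xi|^2/4}.$$

In the plane, the $\mathbb L_1$ norm of the Fourier transform of a function is at most a constant times its Sobolev $H^2$ norm. So the two brackets are Fourier multipliers on $\mathbb L_p$, with norms at most $Ce^{Cx^2}$ and $Ce^{-cx^2}$. Since $\|W^{\sigma/2}_T\|_p\le C$,

$$\|W_T^\sigma\|_p\le Ce^{Cx^2}\|W_T^{\sigma'}\|_p+Ce^{-cx^2}.$$

When $\|W_T^{\sigma'}\|_p$ is small, choose $x$ to balance the two terms. When it is not, the first claim suffices. □

**Proof of Lemma 2.** Put $T=\rho-\tau$.

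*Part 1.* For $\sigma>s$, formula (4) gives

$$W_\rho^\sigma(z)=E_\rho\,k(Y/\sqrt\eta-z_\Phi),\qquad k(x)=\frac12\int|h|\,e^{-(\sigma-s)h^2/4}e^{ihx}\,dh .$$

The function $k$ vanishes at infinity. Its derivative is integrable, because the Fourier transform of $k'$ lies in $H^1(\mathbb R)$. So $k(x)=-\int\mathbb 1\{x\le y\}k'(y)\,dy$. The events $\{Y/\sqrt\eta-z_\Phi\le y\}$ belong to $\mathcal C$, and therefore $\|W_T^\sigma\|_\infty\le C\kappa(\rho)$.

If $\eta>1/2$, then $s<1$ and we fix $\sigma\in(s,1)$. Otherwise we fix $\sigma=1/2$ and apply Lemma 1 with $\sigma'=s+1$. In both cases $\sigma<1$ and $\|W_T^\sigma\|_\infty\le C\kappa(\rho)^\theta$.

By (1), the function $\xi\mapsto\langle e_z,D(-\xi)e_w\rangle e^{\sigma|\xi|^2/2}$ is a translated and modulated Gaussian. It is thus the Fourier transform of a complex measure whose total variation equals the maximum modulus of the function. Computing this maximum and using (2), we obtain

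$$|\langle e_z,Te_w\rangle|\le\exp\Big(\frac{\sigma|z-w|^2}{2(1-\sigma)}\Big)\|W_T^\sigma\|_\infty .$$

*Part 2.* Comparing characteristic functions shows that

$$\Lambda(T)=\int W_T^{s/2}(z)\,D(\sqrt\eta z)\,\Theta_{(1-\eta)/2}\,D(\sqrt\eta z)^*\,dA(z).$$

Hence $\|\Lambda(T)\|_1\le2(1-\eta)^{-1}\|W_T^{s/2}\|_1$. Apply Lemma 1 with $\sigma'=1$. □

**Proof of Lemma 3.** *Part 1.* For fixed $z$, we have $Q(z+w)=e^{-|w|^2}|F_z(w)|^2$ with $F_z$ entire. The sub-mean value inequality gives $Q(z)\le2\mu\{w:|w-z|\le1\}$. So the unit neighbourhood of each square counted by $N(t)$ has mass at least $t/2$. These neighbourhoods have bounded overlap, whence $N(t)\le C/t$.

Next, $m_\tau(t)\ge\mu\{Q\le t\}$, which equals $1$ if $Q\le t$ everywhere. Otherwise $|f(z)|=\sqrt t/2$ at some point $z$. Since $|f|$ is 1-Lipschitz, $t/16\le Q\le t$ on the disc of radius $\sqrt t/4$ around $z$. This disc has mass at least $t^2/256$.

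*Part 2.* We may assume $Q(z)>0$. Write $Q(w)=|F(w)|^2e^{-|w|^2}$ with $F$ entire. By the maximum principle, the component of $\{|F|>|F(z)|/2\}$ that contains $z$ is unbounded. Follow a path in it from $z$ until it first meets the circle $\{|w|^2=j\}$. Along this path, $Q\ge|F(z)|^2e^{-j}/4\ge Q(z)/(4e)$, and $4e<11$. □
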